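# Time-Bounded Reachability in Partially Observable CTMDPs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-bounded reachability in continuous-time Markov decision processes (CTMDPs) whose schedulers see only part of the current location. Under full observation, optimal time-abstract schedulers need only finite memory, and the optimal probability can be compared with a rational threshold.

We show that this comparison is undecidable under partial observation. There is a single finite uniform CTMDP, with rational data and two observations, for which no algorithm can tell from a rational time bound and a rational threshold whether the threshold can be met. This holds for time-abstract and for timed history-dependent schedulers.

The reductions known from discrete time do not give this result. Trivial cases aside, finite-memory schedulers yield transcendental probabilities, and approximation separates these from every rational threshold. We overcome this obstacle with a universality theorem. In one fixed CTMDP, every real in $(0,1)$ that can be computed to $m$ bits in space $O(m^\delta)$, for an absolute constant $\delta>0$, is the optimal probability for some rational initial distribution. Examples are $1/2$, $1/\sqrt2$ and $\pi/4$.

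We also show that optimal time-abstract schedulers always exist in uniform models, but that all of them may be uncomputable.

## 1 Introduction

Continuous-time Markov decision processes combine controlled choices with exponentially distributed delays. They are a standard model for queueing, manufacturing and dependable systems. Their central analysis problem is *time-bounded reachability*: given a time bound $t$ and a threshold $p$, can a scheduler reach a goal region within time $t$ with probability at least $p$?

The answer depends on what the scheduler can see. A time-abstract scheduler cannot read the clock. A scheduler with *partial observation* cannot see the whole location, for instance because it has no sensor for the wear of a machine, or because it controls only one component of a distributed system [1, 9].

In discrete time, partial observation makes infinite-horizon problems undecidable, even with discounting [12], but a time bound restores decidability [16]. Time bounds also restore decidability for several dense-time verification problems [14]. In this paper, we ask whether they do so for CTMDPs.

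**Optimal schedulers.** For full observation, Baier et al. [4] showed how to approximate the time-abstract optimum in uniform CTMDPs. Rabe and Schewe [17] proved that there are optimal time-abstract schedulers that turn to a memoryless greedy policy after a computable number of steps. Brázdil et al. [7] independently obtained such a result for uniform games. The optimum is therefore the reachability probability of a finite Markov chain, and the method of Aziz et al. [3] compares it with a threshold. Optimal timed schedulers need only finitely many switching points [18], and their threshold problem is decidable if Schanuel's conjecture holds [13]. To our knowledge, decidability under partial observation has not been settled for either class.

One might expect the discrete-time undecidability proofs to carry over. They construct a model in which a trivial scheduler is optimal unless some Turing machine halts, and they use the value of the trivial scheduler as the threshold. In continuous time, this value is transcendental, so it is not a legal threshold. Rounding it does not help. The time-abstract optimum can be approximated to any precision, so an undecidability proof must produce instances whose optimum is *exactly* rational. By the Lindemann–Weierstrass theorem, no finite-memory scheduler attains such a value, except in trivial cases. If the same were true of all optimal schedulers, the time-abstract problem would be decidable.

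**Contribution.** We show that optimal values obey no such arithmetic restriction. We construct one finite CTMDP $\mathcal U$, with uniform rate $1$ and two observations, that has the following properties.

- There is a constant $\delta>0$ such that every real in $(0,1)$ computable in space $O(m^\delta)$ is the optimum of $\mathcal U$ at time $1$ for some rational initial distribution (Theorem 3.8). Conversely, every such time-abstract optimum is computable in space $O(m^2)$ (Theorem 3.1).
- For $t=1$ and $p=1/2$, the threshold problem is undecidable when the initial distribution is the input (Corollary 3.9).
- For one fixed initial distribution, the threshold problem is undecidable when $t\le1$ and $p$ are the input (Theorem 4.1).

In these instances, the expected number of steps before the deadline is at most one, and access to time does not improve the optimum. The constructions therefore cover time-abstract and timed history-dependent schedulers at once. We also give a model without any computable optimal time-abstract scheduler (Theorem 3.5).

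Our solution reads the Poisson weights $e^{-1}/n!$ as the place values of a number system. Random transitions select a position $n$ and ask a question about the $n$th digit of the desired value. The scheduler answers with an interactive proof, and a hidden part of the location pays a reward in step $n$ if the proof succeeds. Optimal play thus adds up the digits of the desired number.

Several ingredients are known. The embedding of integer matrices into stochastic ones goes back to Turakainen [22]. Checking a word equation by a squared difference is standard for probabilistic automata [6], and Rote [19] has shown undecidability for a fixed automaton whose input is the initial distribution. We also use games against nature [15], the theorem IP = PSPACE [11, 20], Cantor's mixed-radix expansions, and an interpolation scheme in the style of Stäckel [21]. The new step is to combine them so that an optimal value is prescribed exactly.

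## 2 Partially Observable Continuous-Time Markov Decision Processes

A *partially observable CTMDP* is a tuple $\mathcal M=(L,\mathit{Act},\mathbf R,\nu,B,O)$. Here $L$ and $\mathit{Act}$ are finite sets of locations and actions, $\mathbf R:L\times \mathit{Act}\times L\to\mathbb Q_{\ge0}$ gives the rates, $\nu$ is a rational initial distribution, and $B\subseteq L$ is an absorbing goal region. The function $O$ assigns an observation to each location. From now on, we simply speak of CTMDPs.

**Uniform CTMDPs.** We only need *uniform* models, in which $\sum_{l'}\mathbf R(l,a,l')=\lambda$ for all $l$ and $a$. Their jump times form a Poisson process of rate $\lambda$, whatever actions are chosen. If action $a$ is in force at a jump from $l$, the next location is $l'$ with probability $\mathbf R(l,a,l')/\lambda$. Our negative results carry over to every class that contains the uniform models.

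**Schedulers.** An *observed path* is a sequence $O(l_0)\,a_0\,O(l_1)\cdots a_{n-1}\,O(l_n)$. We consider the following classes.

- *Time-abstract history-dependent* schedulers map observed paths to actions (HD) or to distributions over actions (HR).
- *Finite-memory* schedulers are HD schedulers implemented by a finite automaton.
- *Clairvoyant* schedulers are told all jump times in advance and choose an HR scheduler as a measurable function of them. They resemble the prophetic schedulers of [8].

A *timed* scheduler sees the observed path, the past jump times and the clock. It is a special clairvoyant scheduler, whether it commits to an action on entering a location or may revise its choice while waiting.

**Step Probability Vector.** Following [17], we write $d_{\mathcal S}[n]$ for the probability of being in $B$ after $n$ jumps under an HR scheduler $\mathcal S$, starting from $\nu$. We call an HD scheduler *dominant* if it maximises $d_{\mathcal S}[n]$ over HR for all $n$ simultaneously.

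**Time-Bounded Reachability Probability.** An HR scheduler $\mathcal S$ reaches $B$ within time $t$ with probability
$$
\mathit{Pr}_{\mathcal S}(t)=\sum_{n\ge0}e^{-\lambda t}\frac{(\lambda t)^n}{n!}\,d_{\mathcal S}[n]. \tag{1}
$$
The *value* is $V(t)=\sup_{\mathcal S\in HR}\mathit{Pr}_{\mathcal S}(t)$.

**Lemma 2.1.** *A dominant scheduler is optimal among all clairvoyant schedulers, for every time bound.*

**Proof.** Condition on the jump times, and let $n$ be the number of jumps up to time $t$. A clairvoyant scheduler now behaves like some HR scheduler $\mathcal S$ and succeeds with probability $d_{\mathcal S}[n]$. The dominant scheduler does at least as well. ∎

**Computing in Small Space.** A *program* is a deterministic Turing machine with a read-only input tape, a work tape and a write-only output tape. Only the work tape counts towards its space. A real $x$ is *computable in space $s(m)$* if a program that is given $m$ uses space $s(m)$ and outputs, in binary, an integer $a$ with $|x-a2^{-m}|\le2^{-m}$. We call $m$ the *precision*.

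We use two standard facts.

- Sums and products of lists of integers, and division with remainder, can be computed in space $O(\log^2m)$ on inputs of length $m$. Even logarithmic space suffices [10].
- Programs can be composed without storing intermediate results, by recomputing each bit when it is needed [2, Chapter 4].

Hence a bounded nesting of these operations on rationals of total length $m^{O(1)}$ can be evaluated and rounded in space $O(\log^2m)$, plus the space needed to produce one bit of an operand. This applies, for example, to Taylor polynomials of the exponential function.

Finally, $M_1,M_2,\dots$ is a standard enumeration of Turing machines, each run on the empty input.

## 3 Optimal Schedulers under Partial Observation

In this section, we first collect what remains true of the fully observable theory. We then show how a CTMDP can evaluate a quadratic function of its history, and use this function to reward correct computations. With these tools we program the optimal step probability vector and, finally, the value.

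### 3.1 Existence and Finite Memory

Existence and approximation follow from the rapid decay of the Poisson weights.

**Theorem 3.1.** *For every uniform CTMDP and rational $t>0$, some HD scheduler attains $V(t)$. The value can be approximated to any given precision, effectively in the CTMDP and $t$. For a fixed CTMDP and a fixed $t$, it is computable in space $O(m^2)$.*

**Proof.** Cutting (1) after index $n$ changes it by at most $(\lambda t)^{n+1}/(n+1)!$, for every scheduler. We maximise the truncated sum by backward induction on the tree of observed paths with at most $n$ jumps. Each node carries the unnormalised probabilities of the locations along its path. The maximum is attained by a deterministic scheduler, so the suprema over HD and HR agree. The same error bound shows that $\mathit{Pr}_{\mathcal S}(t)$ is continuous on HD, which is compact in the product topology. Hence the supremum is attained.

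For a fixed instance and precision $m$, a depth $n=O(m/\log m)$ suffices. After removing the common factor $e^{-\lambda t}$, all numbers have a common denominator $n!\,C^{n+1}$ for a constant $C$, and thus have $O(m)$ bits. A depth-first traversal uses space $O(m^2)$. ∎

The next lemma is the obstacle described in the introduction. Its argument is that of Aziz et al. [3].

**Lemma 3.2.** *If $\mathcal S$ has finite memory and $t>0$ is rational, then $\mathit{Pr}_{\mathcal S}(t)$ is either equal to $\nu(B)$ or transcendental.*

**Proof.** The scheduler induces a finite Markov chain with a rational generator. Its eigenvalue $0$ is semisimple, and its other distinct eigenvalues $\zeta_i$ have negative real parts. Thus
$$\mathit{Pr}_{\mathcal S}(u)=\eta_0+\sum_i\eta_i(u)\,e^{\zeta_iu}\qquad(u\ge0),$$
where $\eta_0=\lim_{u\to\infty}\mathit{Pr}_{\mathcal S}(u)$ is algebraic and the $\eta_i$ are polynomials with algebraic coefficients.

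By the Lindemann–Weierstrass theorem [5], the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. If $\mathit{Pr}_{\mathcal S}(t)$ is algebraic, it therefore equals $\eta_0$. A non-decreasing analytic function that attains its limit is constant, so $\mathit{Pr}_{\mathcal S}(t)=\mathit{Pr}_{\mathcal S}(0)=\nu(B)$. ∎

Consequently, the threshold problem is decidable under the promise that some finite-memory scheduler is optimal. We have $V(t)=\nu(B)$ exactly when the transition graph has no path to $B$ from a non-goal location in the support of $\nu$. In all other cases, $V(t)$ differs from the threshold and approximation decides.

### 3.2 Hidden Registers

In our CTMDPs, the scheduler sees a fair coin, chooses an action, and sees a fresh coin after the next jump. We call a pair in $\Sigma=\{0,1\}\times\mathit{Act}$ a *round*, and write $w_{\le n}$ for the random word formed by the first $n$ rounds.

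A *register automaton* is a deterministic finite automaton over $\Sigma$ with four integer registers. On reading $\sigma$ in state $q$, it moves to a state $q\sigma$ and applies to the registers an integer affine map that depends on $q$ and $\sigma$. Each state has an output polynomial in the registers, with integer coefficients and degree at most two. The initial state has output $0$. For initial register contents $r\in\mathbb Z^4$, let $f_r(w)$ be the output after reading $w$.

Let $\mu(r)\in\mathbb Z^{15}$ be the row vector of all monomials of degree at most two in $r$. This vector evolves linearly, so we can store it in differences of probabilities.

**Lemma 3.3.** *For every register automaton there are an integer $D\geq 2$ and a CTMDP with uniform rate $1$ and two observations, which are independent fair coins, with the following property. Let $r\in\mathbb Z^4$, and let $\alpha>0$ and $\beta\ge0$ be rationals with $\alpha+\beta\le1$ and $15\alpha\|\mu(r)\|_\infty\le1$. Then we can compute an initial distribution such that every HR scheduler $\mathcal S$ satisfies*
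$$
d_{\mathcal S}[n]=\beta+\frac\alpha2\,(1-2^{-n})+\frac{\alpha^2}{D^{n+1}}\;\mathbb E_{\mathcal S}\big[f_r(w_{\le n})\big]\qquad(n\ge0). \tag{2}
$$

**Proof.** Reading $\sigma$ in state $q$ multiplies the vector of monomials from the right by an integer matrix $A_{q,\sigma}$. The output in state $q$ is the product of this vector with an integer column vector $\gamma_q$. Let the integer $C\ge1$ bound the absolute values of all their entries, and put
$$D=30C,\qquad u_{q,\sigma}=D^{-2}A_{q,\sigma}\gamma_{q\sigma}-D^{-1}\gamma_q .$$
The entries of $u_{q,\sigma}$ are at most $1/60+1/30<1/4$ in absolute value.

The locations are triples $(c,q,y)$ of a coin $c$, a state $q$ and a hidden part
$$y\in\big(\{1,\dots,15\}\times\{-1,+1\}\big)\cup\{\top,\bot\}.$$
The observation is $c$, and the goal region is given by $y=\top$. A jump under action $a$, with $\sigma=(c,a)$, replaces $q$ by $q\sigma$ and draws a fresh coin. Independently of this coin, $\top$ and $\bot$ stay unchanged, and $(i,s)$ moves

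- to $\top$ with probability $\frac14+s\,u_{q,\sigma}(i)$,
- to $\bot$ with probability $\frac14-s\,u_{q,\sigma}(i)$, and
- to $(j,s')$ with probability $\frac1{60}+\frac{ss'}{2D}A_{q,\sigma}(i,j)$.

These numbers are non-negative and sum to $1$. Initially, the coin is fair and $q$ is the initial state. Independently, the hidden part is $\top$ with probability $\beta$, is $\bot$ with probability $1-\alpha-\beta$, and is $(i,s)$ with probability $\frac{\alpha}{30}+\frac s2\alpha^2\mu(r)_i\ge0$.

Neither the coins nor the scheduler depend on the hidden part. Conditioned on $w_{\le n}=w$, the hidden part therefore follows the Markov chain determined by $w$. Let $r_w$ be the register contents after $w$. Induction on $n$ shows two things:

- the thirty values $(i,s)$ have total probability $\alpha2^{-n}$;
- the differences between the probabilities of $(i,+1)$ and $(i,-1)$ form the vector $\alpha^2D^{-n}\mu(r_w)$.

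A further round $\sigma$ thus increases the probability of $\top$ by
$$
\alpha2^{-n-2}+\alpha^2D^{-n}\mu(r_w)\,u_{q,\sigma}
=\alpha2^{-n-2}+\alpha^2\Big(\frac{f_r(w\sigma)}{D^{n+2}}-\frac{f_r(w)}{D^{n+1}}\Big).
$$
The last term telescopes, and the empty word has output $0$. Summing the increments and averaging over $w$ gives (2). ∎

The state $q$ is determined by the observed path, so revealing it changes nothing. It suffices to hide $y$, which consists of five bits. If schedulers should notice only those jumps that change the observation, we can add a visible bit that alternates with each jump.

### 3.3 Rewarding Computations

We now let the scheduler earn a reward by spelling out an accepting computation.

For $n\ge1$ with binary digits $n_1\dots n_k$, where $n_1=1$, we write
$$k(n)=k\qquad\text{and}\qquad\langle n\rangle=1n_1\,1n_2\cdots1n_k\,0 .$$
These codes form a regular prefix-free set, and $\langle n\rangle$ has length $2k+1$.

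Let $T$ be a deterministic Turing machine with one tape, infinite to the right. We assume that it never leaves the tape and accepts only with its head on the first cell. We write configurations as words, with the state in front of the scanned symbol. The inputs of $T$ have the form $z\pi$, where $z$ is a non-empty binary string and $\pi$ is a word over the four letters $\{0,1\}^2$.

Let $\Gamma$ consist of the tape symbols, the states of $T$ and a separator $\#$. We use the actions
$$\mathit{Act}=\{0,1\}\uplus\Gamma\uplus\{\mathit{wait},\mathit{claim}\}.$$
A word $w\in\Sigma^*$ is *well-formed* if $w=\pi w'$, where

- the actions in $\pi$ are bits, and the coins in $\pi$ begin with a code $\langle n\rangle$; and
- the actions in $w'$ spell a word $\kappa=C_0\#\cdots C_m\#$, then any number of *wait* actions, then one *claim*. Here $C_0,\dots,C_{m-1}$ are non-halting configurations and $C_m$ is accepting.

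A well-formed word is *certified* for $z$ if $C_0,\dots,C_m$ is the computation of $T$ on $z\pi$. It is *punctual* if $|w|=n$.

**Lemma 3.4.** *There is a register automaton, depending only on $T$, with the following property. From $z$ we can compute a vector $r$ with entries bounded by $2^{O(|z|)}$ such that*

- *$f_r(w)=0$ if $w$ is not well-formed,*
- *$f_r(w)=1$ if $w$ is certified for $z$ and punctual, and*
- *$f_r(w)\le0$ otherwise.*

*The same statement holds with the condition of punctuality omitted.*

**Proof.** Well-formedness is a regular property, which the finite control checks. Let $q_{\rm in}$ be the initial state of $T$, let $C^+$ denote the successor of a configuration $C$, and put
$$\kappa'=q_{\rm in}\,z\,\pi\,\#\,C_0^+\#\cdots C_{m-1}^+\# .$$
Comparing the blocks between separators shows that $w$ is certified exactly when $\kappa=\kappa'$.

We read words over $\Gamma$ as numbers in base $|\Gamma|+1$ with non-zero digits. This encoding is injective, and appending a fixed word is an affine map.

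Register $r_1$ starts at $0$ and accumulates $\kappa$. Register $r_2$ starts with $q_{\rm in}z$ and accumulates $\kappa'$. The finite control can do this, because it can produce $C^+\#$ from $C\#$ with a bounded buffer, and it recognises the accepting configuration by its first symbol. Registers $r_3$ and $r_4$ start at $0$. The former reads $n$ from its code, and the latter counts the rounds.

The output is $1-(r_1-r_2)^2-(r_3-r_4)^2$ on well-formed words and $0$ on all others. To omit punctuality, we drop the second square. ∎

This already shows that the optimal schedulers from Theorem 3.1 need not be computable.

**Theorem 3.5.** *There is a uniform CTMDP with two observations in which no optimal HR scheduler for time bound $1$ is computable.*

**Proof.** Let $T$ ignore $z$, and let it accept exactly when the coins of $\pi$ are some code $\langle j\rangle$, the actions of $\pi$ are $0\cdots0a$, and $M_j$ halts with output $a\in\{0,1\}$. We apply Lemma 3.4 without punctuality, and then Lemma 3.3. By (1) and (2), a scheduler is optimal exactly when it maximises the expectation of the *gain*
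$$\sum_n \frac{f_r(w_{\le n})}{D^n\,n!}.$$
Each infinite sequence of rounds has at most one well-formed prefix.

Suppose the coins begin with $\langle j\rangle$ and $M_j$ outputs $a\in\{0,1\}$. The gain is then largest, and positive, if the scheduler plays $0\cdots0a$, spells the computation of $T$ and claims at once. It is at most $0$ unless the first actions are $0\cdots0a$. On all other coin sequences, the largest possible gain is $0$.

One HD scheduler attains the largest gain on every coin sequence: it plays $0$ until the last coin of a code appears, and then either proceeds as above or never claims. Since each code has positive probability, every optimal scheduler must give each of these answers $a$ with probability $1$. If its probabilities were computable, we could separate the sets $\{j\mid M_j\text{ outputs }0\}$ and $\{j\mid M_j\text{ outputs }1\}$. These sets are recursively inseparable. ∎

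### 3.4 Programming the Step Probability Vector

We want the optimal reward in step $n$ to be a prescribed digit $b_n$. The scheduler has only $n$ rounds to justify this reward, and computing the digit may take far longer. Interactive proofs remove this difficulty, because their length depends on the space of the computation.

We use IP = PSPACE in its form with public coins and perfect completeness [11, 20], [2, Chapter 8]:

> For every language $\mathcal L$ in PSPACE there are a polynomial $\ell$ and a polynomial-time winning condition for the following game. On input $I$, there are $\ell(|I|)$ rounds, each consisting of a fair public coin followed by a bit chosen by the player. The maximal winning probability is $1$ if $I\in\mathcal L$, and at most $1/2$ otherwise.

Longer messages fit this format by ignoring unused coins and bits, and we may assume $\ell(m)\ge m$.

We need exact values, so we add an initial round in which the player may decline. A player who declines wins exactly when the next coin is $1$. The maximal winning probability is then
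$$
\omega(I)=1\ \text{ if } I\in\mathcal L,\qquad \omega(I)=\tfrac12\ \text{ if } I\notin\mathcal L. \tag{3}
$$

For integers $D$ and $n\ge N\ge1$, and with $k=k(n)$, we define
$$
Q_n=4^N D^{n+1}\,n!\;2^{k^2+2k+3},\qquad
H_N(t)=2^{-N-1}(1-e^{-t/2})+e^{-t}\sum_{n>N}\frac{3\cdot2^{k(n)^2}\,t^n}{Q_n}.
$$
We suppress the dependence of $Q_n$ on $N$.

**Theorem 3.6.** *There are a CTMDP $\mathcal U$ with uniform rate $1$ and two observations, an integer $D$ and a rational $\delta>0$ with the following property. From a program $\mathcal P$ and an integer $c$ we can compute a number $N_0$ such that the following holds for all $N\ge N_0$.*

*Suppose that, for every $n>N$, the program $\mathcal P$ on input $(N,n)$ uses space at most $c\,n^{2\delta}$ and outputs an integer $b_n$ with $|b_n|\le2^{k(n)^2}$. Then, for every rational $\beta\in[0,1-2^{-N}]$, we can compute an initial distribution $\nu$ with $\nu(B)=\beta$ for which $\mathcal U$ has a dominant scheduler and*
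$$
V(t)=\beta+H_N(t)+e^{-t}\sum_{n>N}\frac{b_n\,t^n}{Q_n}\qquad(t\ge0). \tag{4}
$$

**Proof.** We first construct $\mathcal U$, without reference to a particular program.

*The game.* Let $\mathcal L$ consist of the tuples $(\mathcal P,N,n,i,1^s)$, with $N,n,i$ in binary, for which $\mathcal P$ halts on $(N,n)$ within space $s$ and outputs an integer $b$ with
$$|b|\le2^{k(n)^2}\qquad\text{and}\qquad i<2^{k(n)^2}+b .$$
This language is in PSPACE. We fix a game for it that satisfies (3), and again write $\ell$ for its number of rounds.

*The referee.* A *challenge* $(n,i)$ is a coin sequence that consists of $\langle n\rangle$ followed by $k^2+1$ coins, where $k=k(n)$. We read the latter coins as a number $0\le i<2^{k^2+1}$.

The machine $T$ reads $z$ as an encoding of a triple $(\mathcal P,N,1^g)$. It accepts $z\pi$ exactly when

1. the coins of $\pi$ begin with a challenge $(n,i)$ with $n>N$; and
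2. the remaining rounds of $\pi$ form a complete winning play of the game on $I_{n,i}=(\mathcal P,N,n,i,1^s)$, where $s=2^{\lceil k/g\rceil}$.

A complete play has at least $s$ rounds, so $T$ can reject at once if $s>|\pi|$. Thus $T$ runs in polynomial time. Hence there is an absolute integer constant $h$ such that every accepted input $z\pi$ and its computation $\kappa$ satisfy
$$|\pi|+|\kappa|+1\le(|z|+k+s)^h .$$
The constant $h$ does not depend on $g$, because $g$ is only part of the input.

We now fix $g=2h$ and $\delta=1/(4g)$. Applying Lemma 3.4 and then Lemma 3.3 to $T$ gives $\mathcal U$ and $D$.

*The initial distribution.* Given $\mathcal P$ and $N$, let $z$ encode $(\mathcal P,N,1^g)$, so that $|z|=O(|\mathcal P|+\log N)$. Let $r$ be the vector from Lemma 3.4. Since $n^{1/g}\le s\le4n^{1/g}$, we can compute $N_0$ such that, for all $n>N\ge N_0$,
$$
c\,n^{2\delta}\le s,\qquad (|z|+k+s)^h\le n,\qquad 15\cdot2^{-N}\|\mu(r)\|_\infty\le1. \tag{5}
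$$
By the third inequality, we can take the initial distribution of Lemma 3.3 with $\alpha=2^{-N}$.

*An upper bound.* We have $f_r(w_{\le n})\le0$ unless $w_{\le n}$ is certified and punctual, in which case $f_r(w_{\le n})=1$. That case requires $n>N$. It also requires that the coins begin with a challenge $(n,i)$ and that the next $\ell(|I_{n,i}|)$ rounds form a winning play.

Each such challenge has probability $2^{-k^2-2k-2}$, and the subsequent coins are fresh. Thus every HR scheduler satisfies $\mathbb E[f_r(w_{\le n})]\le v_n$, where $v_n=0$ for $n\le N$ and
$$v_n=2^{-k^2-2k-2}\sum_i\omega(I_{n,i})\qquad(n>N).$$
By the first inequality in (5), exactly $2^{k^2}+b_n$ of the $2^{k^2+1}$ instances $I_{n,i}$ belong to $\mathcal L$. With (3), we obtain
$$v_n=2^{-k^2-2k-3}\,\big(3\cdot2^{k^2}+b_n\big)\qquad(n>N).$$

*A dominant scheduler.* Consider the scheduler that plays $0$ throughout the challenge. If it has received a challenge $(n,i)$ with $n>N$, it plays the game on $I_{n,i}$ with an optimal deterministic strategy. If it wins, it spells the computation of $T$, waits, and claims in round $n$. The second inequality in (5) leaves enough rounds for this. In all other cases, it never claims.

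Under this scheduler, every well-formed prefix is certified and punctual. It therefore attains $\mathbb E[f_r(w_{\le n})]=v_n$ for all $n$, and it is dominant by (2). Substituting $v_n$ into (2) and then into (1) gives (4). ∎

From now on, $\mathcal U$, $D$ and $\delta$ are fixed.

### 3.5 Prescribing the Value

It remains to choose the digits. The quotient $\rho_n=Q_n/Q_{n-1}$ is an integer: it equals $8Dn^3$ if $n$ is a power of two, and $Dn$ otherwise. Moreover, $\log Q_n=O(n\log n)$, uniformly in $N\le n$. We may therefore assume that $N$ is so large that
$$
\rho_n\le n^4\quad(n>N),\qquad 2e^{j+1}j^nQ_n\le2^{n^2}\quad(n\ge N,\ 1\le j\le\log_2\log_2n). \tag{6}
$$

The following expansion obtains each digit from two approximations of the target, without computing the earlier digits. We state it for all time bounds $1/j$, as we will need these in Section 4.

**Lemma 3.7.** *Let $N'\ge N$ and $1\le j\le\log_2\log_2N'$ be integers, and let $|\xi|\le2e^{j+1}2^{-N'^2}$. For $n>N'$, let $\tilde\xi_n$ be within $2^{-n^2}$ of $\xi$, and let $X_n$ be an integer nearest to $j^nQ_n\tilde\xi_n$. Put $X_{N'}=0$ and $b_n=X_n-j\rho_nX_{n-1}$. Then*
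$$|b_n|\le n^5\qquad\text{and}\qquad\sum_{n>N'}\frac{b_n}{j^nQ_n}=\xi .$$

**Proof.** By (6), we have $|X_n-j^nQ_n\xi|\le1$ for all $n\ge N'$. This gives $|b_n|\le1+j\rho_n\le n^5$. The partial sum up to index $n$ telescopes to $X_n/(j^nQ_n)$, which converges to $\xi$. ∎

**Theorem 3.8.** *Let $x\in(0,1)$ be computable in space $O(m^\delta)$. Then there is a rational initial distribution $\nu$ with $\nu(B)<x$ for which $\mathcal U$ has a dominant scheduler and $V(1)=x$. It can be computed from a program for $x$ and the constant in its space bound.*

**Proof.** For $m\ge N$, we can approximate $H_N(1)$ to precision $m$ in space $O(\log^2m)$ by truncating its series. We fix one deterministic procedure for all approximations, so that repeated calls return the same result.

Let $\beta$ be the approximation of $x-H_N(1)$ to precision $N^2$, and put
$$\xi=e\,\big(x-H_N(1)-\beta\big).$$
Then $|\xi|\le e\,2^{-N^2}$. Let $\mathcal P$ be the program that, on input $(N,n)$, outputs the digit $b_n$ of Lemma 3.7 for this $\xi$, with $j=1$ and $N'=N$. It recomputes the bits of $\beta$ whenever it needs them, so its description does not depend on $N$.

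This program performs a bounded nesting of arithmetic operations on rationals of total length $n^{O(1)}$, and it calls the program for $x$ with precision at most $n^2+O(1)$. It therefore uses space at most $c\,n^{2\delta}$, for a computable constant $c$ that does not depend on $N$. For large $N$, we also have $|b_n|\le n^5\le2^{k(n)^2}$.

The definition of $H_N$ gives $2^{-N-3}\le H_N(1)\le2^{-N}$. Hence $x-2^{1-N}\le\beta<x$ for $N\geq 3$. By approximating $x$, we can find an $N\ge N_0$ that meets the previous requirements and satisfies $2^{1-N}\le\min\{x,1-x\}$. Then $\beta\in[0,1-2^{-N}]$, and Theorem 3.6 yields
$$V(1)=\beta+H_N(1)+e^{-1}\xi=x. \qquad ∎$$

To obtain undecidability, we prescribe a number that depends on whether a machine halts. Put
$$\theta(M)=\begin{cases}2^{-2^\tau}&\text{if $M$ halts after exactly $\tau$ steps,}\\ 0&\text{if $M$ does not halt.}\end{cases}$$
To approximate $\theta(M)$ to precision $m$, it suffices to simulate $M$ for $\lceil\log_2m\rceil$ steps. So $\theta(M)$ is computable in space $O(\log m)$, and both the program and the constant are computable from $M$.

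**Corollary 3.9.** *Given a rational initial distribution for $\mathcal U$, deciding $V(1)>1/2$ is $\Sigma^0_1$-complete, while deciding $V(1)\ge1/2$ and deciding $V(1)=1/2$ are $\Pi^0_1$-complete. The hardness results hold for every scheduler class between HD and the clairvoyant schedulers. It is also undecidable whether some finite-memory scheduler reaches the goal within time $1$ with probability at least $1/2$.*

**Proof.** Membership follows from Theorem 3.1. For hardness, we apply Theorem 3.8 to $x_\pm=(1\pm\theta(M))/2$. The machine $M$ halts exactly when $x_+>1/2$. It does not halt exactly when $x_-\ge1/2$, which is equivalent to $x_-=1/2$. By Lemma 2.1, all the stated classes have the same optimum.

For the last claim, consider the instance for $x_+$. If $M$ halts, we follow an optimal scheduler for sufficiently many steps and then play a fixed action. This finite-memory scheduler exceeds $1/2$. If $M$ does not halt, then $\nu(B)<V(1)=1/2$, and no finite-memory scheduler attains $1/2$ by Lemma 3.2. ∎

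### 3.6 Example

The number $\pi/4=4\arctan\frac15-\arctan\frac1{239}$ can be approximated to precision $m$ by adding $O(m)$ explicit rationals. It is therefore computable in space $O(\log^2m)$. The same holds for $1/\sqrt2$, by the binomial series of $(1-\frac12)^{1/2}$, and of course for $1/2$. All three numbers are values of $\mathcal U$ at time $1$.

The instance with value $1/2$ shows how the fully observable theory of [17] breaks down. Its dominant scheduler maximises the step probability vector lexicographically, so it is greedy from the first step onwards. Under full observation, a greedy scheduler can be chosen memoryless. Here, Lemma 3.2 shows that no finite-memory scheduler is optimal.

## 4 Extension to a Fixed Initial Distribution

So far, the input of the undecidable problem has been the initial distribution. We now fix the entire system and vary only the query. To this end, we prescribe the values at all time bounds $1,\frac12,\frac13,\dots$ simultaneously. We correct one value at a time, and multiply each correction by a polynomial that vanishes at the earlier time bounds.

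**Theorem 4.1.** *There is a rational initial distribution for $\mathcal U$ with the following property. Given rationals $t\in(0,1]$ and $p$, deciding $V(t)>p$ is $\Sigma^0_1$-complete, while deciding $V(t)\ge p$ and deciding $V(t)=p$ are $\Pi^0_1$-complete. Moreover, $V(t)$ is the maximal reachability probability for every scheduler class between HD and the clairvoyant schedulers, and in particular for timed schedulers.*

**Proof.** Membership follows from Theorem 3.1. For hardness, let $N$ be large and define, for $j\ge1$,
$$t_j=\frac1j,\qquad N_j=N^{2^j},\qquad W_j(t)=\prod_{i=1}^{j-1}(1-it).$$
Then $W_j(t_i)=0$ for $i<j$, and $W_j(t_j)=j!/j^j\ge e^{-j}$. For $i<j$, we also have $0<W_i(t_j)\le1$. Note that $n\ge N_j$ implies $j\le\log_2\log_2n$.

*The corrections.* We define rationals $p_j$ and power series $G_j$ by recursion on $j$. The value at $t_j$ after the first $j-1$ corrections is
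$$Y_j=H_N(t_j)+e^{-t_j}\sum_{i<j}W_i(t_j)\,G_i(t_j).$$
Let $p_j$ be the approximation of $Y_j$ to precision $N_j^2$ returned by the procedure described below. Put
$$
\theta_j=(-1)^j\,2^{-N_j^2}\,\theta(M_{\lceil j/2\rceil}),\qquad
\xi_j=\frac{e^{t_j}\,(p_j+\theta_j-Y_j)}{W_j(t_j)} .
$$
We have $|\xi_j|\le2e^{j+1}2^{-N_j^2}$. Lemma 3.7, with $N'=N_j$, therefore provides integers $b_{j,n}$ with $|b_{j,n}|\le n^5$ such that
$$G_j(t)=\sum_{n>N_j}\frac{b_{j,n}\,t^n}{Q_n}\qquad\text{satisfies}\qquad G_j(t_j)=\xi_j .$$

*The digits.* Write $W_j(t)=\sum_{a<j}W_{j,a}t^a$, so that $\sum_a|W_{j,a}|=j!$. Collecting powers of $t$ gives
$$
\sum_{j\ge1}W_j(t)\,G_j(t)=\sum_{n>N}\frac{b_n\,t^n}{Q_n},\qquad
b_n=\sum_{\substack{0\le a<j\\ n-a>N_j}}W_{j,a}\;b_{j,n-a}\;\frac{Q_n}{Q_{n-a}} .
$$
Each $b_n$ is an integer, and only indices $j\le J=\lfloor\log_2\log_2n\rfloor$ contribute to it. By (6), the absolute values of its terms add up to at most
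$$J\cdot J!\cdot n^{5+4J}=2^{O(k\log k)},\qquad k=k(n).$$
For large $N$, this is at most $2^{k^2}$. The same estimate shows that the double series converges absolutely, which justifies the rearrangement.

*The space bound.* To approximate $Y_j$ to a precision $m\ge N_j$, we truncate all series in its definition after index $m$, evaluate exactly, and round. The truncation error is $O\big(j\sum_{n>m}n^5/n!\big)$, which is below $2^{-m-1}$ for large $N$.

This evaluation needs the digits $b_{i,n'}$ with $i<j$ and $n'\le m$. Each of them needs approximations of $\xi_i$ to precisions $m'$ with $N_i^2\le m'\le m^2$. Such an approximation needs $Y_i$ to precision $2m'$, and to precision $N_i^2$ in order to recompute $p_i$. It also needs $O(\log m)$ simulated steps of $M_{\lceil i/2\rceil}$.

Thus a call for $Y_j$ with precision $m$ uses $O(\log^2m)$ space of its own, and it makes calls only with smaller indices and with precisions at most $m^3$.

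The computation of $b_n$ starts with indices at most $J$ and precisions at most $n^3$. The recursion has depth at most $J$, and every precision $m$ that occurs satisfies
$$\log_2m\le3^J\log_2n\le k^3 .$$
Hence a single program computes $b_n$ from $(N,n)$ in space $O(k^7)$. This is at most $c\,n^{2\delta}$ for a constant $c$ that does not depend on $N$.

*The reduction.* We fix a sufficiently large $N$ and apply Theorem 3.6 with $\beta=0$. The resulting instance has a dominant scheduler, so Lemma 2.1 gives the claim about scheduler classes. As $W_i(t_j)=0$ for $i>j$, Equation (4) yields
$$V(t_j)=Y_j+e^{-t_j}\,W_j(t_j)\,\xi_j=p_j+\theta_j .$$
The map $j\mapsto p_j$ is computable. If $M_i$ halts, then $V(t_{2i})>p_{2i}$ and $V(t_{2i-1})<p_{2i-1}$. If $M_i$ does not halt, then both values equal their thresholds. This proves all three hardness claims. ∎

Our construction needs a second observation to distribute the digits over different histories. We leave open whether the threshold problem is decidable when all locations share a single observation.
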